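# Error Bounds for the Modified Conjugate Residual Method without Chebyshev Polynomials

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we give an elementary proof of the error bounds of Chandra, Eisenstat, and Schultz [2] for the Modified Conjugate Residual (MCR) method, applied in exact arithmetic to a real symmetric non-singular system. These bounds, the main result of [2], cover two kinds of spectrum: a positive interval together with specified negative eigenvalues, and two intervals of equal length separated by the origin. We obtain both with their original constants.

The proofs are deferred in [2] to a dissertation. The route indicated there is also the standard one today (cf. Greenbaum [5, Section 3.1]). One passes to a minimax problem for polynomials, maps the spectrum into $[-1,1]$, introduces the Chebyshev polynomials, and estimates them separately inside and outside that interval. For Conjugate Gradients there are also analyses free of Chebyshev polynomials, going back to Nemirovsky and Yudin [9], but those known to us lose the exact rate. Chewi [3, Theorem 5.4] obtains the right order for the iteration count. Karimi and Vavasis [7] and Diakonikolas and Orecchia [4] obtain a factor $1-\sqrt\alpha$ per step in the squared error, where $1/\alpha$ is the condition number. The factor needed here is about $1-4\sqrt\alpha$.

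Our proof uses no approximation theory and no comparison iteration. It rests on one observation: the residuals are conjugate, so changing the signs in a linear combination of them does not change its energy. This yields a seminorm, and the exact bound follows from a geometric sum and the triangle inequality. We have not found this argument in the literature. The algebra of the method and the two reductions to a definite matrix are classical, and are proved here so that nothing need be quoted.

In section 2 we identify the residuals as orthogonal projections, and in section 3 we prove the error bounds. These two sections contain the whole proof. In section 4 we carry the bounds over to the computational form of the algorithm, in section 5 we deduce the operation counts for the model problems, and in section 6 we work a small example. Theorems are numbered to match their counterparts in [2].

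## 2. The MCR Method

Let $A$ be a real symmetric non-singular $N\times N$ matrix, let $\|\cdot\|$ be the Euclidean norm, and let $x$ solve

$$Ax=f. \tag{2.1}$$

The method starts from any $x_0$, with $p_0=r_0=f-Ax_0$. Writing $q_i=Ap_i$, its steps are

$$a_i=\frac{(r_i,q_i)}{(q_i,q_i)},\qquad x_{i+1}=x_i+a_ip_i,\qquad r_{i+1}=r_i-a_iq_i, \tag{2.2}$$

$$p_{i+1}=Ap_i-\gamma_ip_i-\delta_ip_{i-1},\qquad
\gamma_i=\frac{(Aq_i,q_i)}{(q_i,q_i)},\qquad
\delta_i=\frac{(Aq_i,q_{i-1})}{(q_{i-1},q_{i-1})}. \tag{2.3}$$

The term in $\delta_i$ is omitted for $i=0$. If some $p_k$ vanishes, we stop and take all later iterates and residuals to be $x_k$ and $r_k$. Thus $r_i=f-Ax_i$ for every $i$.

For any symmetric $B$ and any vector $w$, put

$$V_k(B,w)=\operatorname{span}\{Bw,\ldots,B^kw\},\qquad V_0(B,w)=\{0\}.$$

The component $w_k$ of $w$ orthogonal to $V_k(B,w)$ is the shortest vector in $w+V_k(B,w)$. We call $w_0=w,w_1,w_2,\ldots$ the *minimal residuals* of $(B,w)$. For $i<j$, both $w_i-w_j$ and $Bw_i$ lie in $V_j(B,w)$, and so are orthogonal to $w_j$. This gives the familiar conjugate residual relations (cf. Stiefel [11]):

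$$(w_i,w_j)=\|w_j\|^2,\qquad i\le j, \tag{2.4a}$$

$$(w_i,Bw_j)=0,\qquad i\ne j. \tag{2.4b}$$

We abbreviate $V_k(A,r_0)$ to $V_k$. Like the method of Paige and Saunders [10], MCR computes minimal residuals.

**Theorem 2.1:** *For every $k\ge0$, $r_k$ is the shortest vector in $r_0+V_k$. If $p_k=0$, then $x_k=x$.*

*Proof.* By (2.3), $q_i\in A^{i+1}r_0+V_i$, so $q_0,\ldots,q_{i-1}$ span $V_i$. Suppose that $q_0,\ldots,q_i$ are non-zero and mutually orthogonal. For $j\le i-2$ we have $Aq_j\in V_i$, and hence $(Aq_i,q_j)=(q_i,Aq_j)=0$. The coefficients $\gamma_i$ and $\delta_i$ remove the components of $Aq_i$ along $q_i$ and $q_{i-1}$, so $q_{i+1}$ is orthogonal to all its predecessors. Therefore (2.2) removes from $r_0$, one at a time, its components along an orthogonal basis of $V_k$.

If $p_k=0$, then $V_{k+1}=V_k$, so $Ar_0\in V_k$ and $AV_k\subseteq V_k$. Since $A$ is non-singular, $AV_k=V_k$ and $r_0\in V_k$. Thus $r_k=0$, and the assertion holds for all later indices as well. ∎

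## 3. Error Bounds

We begin with a symmetric $B$ whose eigenvalues lie in $[a,b]$, where $0<a\le b$. Set

$$\alpha=\frac ab,\qquad \rho=\frac{1-\sqrt\alpha}{1+\sqrt\alpha},\qquad\text{so that}\qquad \alpha=\Big(\frac{1-\rho}{1+\rho}\Big)^2 .$$

We shall show that the minimal residuals of $(B,w)$ satisfy

$$\|w_k\|\le2\rho^k\|w\|,\qquad k\ge0, \tag{3.1}$$

with the convention $0^0=1$. This is clear for $k=0$. It is also clear for $a=b$, since then $B=aI$ and $w_1=0$. We therefore assume $k\ge1$ and $0<\rho<1$.

Given a real sequence $u=(u_0,u_1,\ldots)$ with finitely many non-zero terms, form

$$y=\sum_j u_jw_j,\qquad z=\sum_j(-1)^ju_jw_j .$$

By (2.4b), the expansions of $(y,By)$ and $(z,Bz)$ have no cross terms, so

$$a\|y\|^2\le(y,By)=(z,Bz)\le b\|z\|^2. \tag{3.2}$$

Hence

$$|u|^2:=\frac{\|z\|^2-\alpha\|y\|^2}{1-\alpha}$$

is a non-negative quadratic form in $u$, and its square root $|u|$ is a seminorm. The coordinate sequences $e_0,e_1,\ldots$ have $|e_k|=\|w_k\|$.

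Now take

$$u^{(k)}=\sum_{j=-k}^{k}\rho^je_{|j|}=(1,\ \rho+\rho^{-1},\ \ldots,\ \rho^k+\rho^{-k},\ 0,\ \ldots).$$

We claim that these sequences all have the same seminorm. Let $y_k,z_k$ be the vectors formed from $u^{(k)}$. The sums of their coefficients are

$$s_k=\sum_{j=-k}^k\rho^j=\frac{\rho^{-k}-\rho^{k+1}}{1-\rho},\qquad
t_k=\sum_{j=-k}^k(-\rho)^j=(-1)^k\,\frac{\rho^{-k}+\rho^{k+1}}{1+\rho},$$

so that $t_k^2-\alpha s_k^2=4\rho/(1+\rho)^2$ for all $k\ge0$. Since $y_k-y_{k-1}=(s_k-s_{k-1})w_k$, relation (2.4a) gives

$$\|y_k\|^2-\|y_{k-1}\|^2=(y_k-y_{k-1},\,y_k+y_{k-1})=(s_k^2-s_{k-1}^2)\|w_k\|^2,$$

and likewise

$$\|z_k\|^2-\|z_{k-1}\|^2=(t_k^2-t_{k-1}^2)\|w_k\|^2 .$$

When $\alpha$ times the first equation is subtracted from the second, the right sides cancel. Thus $|u^{(k)}|=|u^{(k-1)}|=\cdots=|e_0|=\|w\|$, as claimed. By the triangle inequality,

$$(\rho^k+\rho^{-k})\,\|w_k\|=|u^{(k)}-u^{(k-1)}|\le2\|w\|, \tag{3.3}$$

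which proves (3.1).

We note that (3.2) is a form of Wielandt's inequality [6, Section 7.4], applied to the even and odd parts of the sum $y$. That inequality is a classical tool for estimating a single descent step; here it controls $k$ steps at once. Inequality (3.3) is exactly the bound that Chebyshev polynomials give, but it has been derived from (2.4) alone.

We turn to indefinite $A$. By Theorem 2.1, any vector in $r_0+V_k$ bounds $\|r_k\|$, and a minimal residual of a definite problem will serve. In the first case we annihilate the negative eigenvalues, which is the usual treatment of outliers (cf. Axelsson [1]).

**Theorem 3.1:** *Suppose the spectrum of $A$ is contained in $\{\lambda_1,\ldots,\lambda_m\}\cup[a,b]$, where $m\ge0$, each $\lambda_j<0$, and $0<a\le b$. Put $\alpha=a/b$ and $C=\prod_{j=1}^m(\lambda_j-b)/\lambda_j$. Then for all $k\ge0$,*

$$\|f-Ax_{k+m}\|\le2C\Big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\Big)^k\|f-Ax_0\|, \tag{3.4}$$

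$$\|x-x_{k+m}\|\le2C\sqrt{\kappa(A^2)}\,\Big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\Big)^k\|x-x_0\|, \tag{3.5}$$

*where $\kappa$ is the spectral condition number.*

*Proof.* Let $w=\prod_{j=1}^m(I-A/\lambda_j)\,r_0$. In an orthonormal eigenbasis, the product deletes the components of $r_0$ with negative eigenvalues and multiplies each of the others by a number in $[1,C]$. Hence $\|w\|\le C\|r_0\|$, and $w$ lies in the invariant subspace belonging to $[a,b]$. Let $B$ be the restriction of $A$ to that subspace. Since $w\in r_0+V_m$, the minimal residual $w_k$ of $(B,w)$ lies in $r_0+V_{k+m}$. By Theorem 2.1 and (3.1),

$$\|r_{k+m}\|\le\|w_k\|\le2\rho^k\|w\|\le2C\rho^k\|r_0\|,$$

which is (3.4). For (3.5), use

$$\|x-x_i\|\le\|A^{-1}\|\,\|r_i\|,\qquad \|r_0\|\le\|A\|\,\|x-x_0\|,\qquad \|A\|\,\|A^{-1}\|=\sqrt{\kappa(A^2)}. \tag{3.6}$$

This completes the proof. ∎

In the second case a quadratic folds the two intervals onto one. The substitution is the one underlying Lebedev's result [8] (see also [5]), but we do not need the result itself.

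**Theorem 3.2:** *Suppose the spectrum of $A$ is contained in $[-a,-b]\cup[c,d]$, where $a,b,c,d>0$ and $a-b=d-c>0$. Put $\beta=bc/(ad)$. Then for all $i\ge0$,*

$$\|f-Ax_{i+1}\|\le2\Big(\frac{1-\sqrt\beta}{1+\sqrt\beta}\Big)^{\lfloor(i+1)/2\rfloor}\|f-Ax_0\|,$$

$$\|x-x_{i+1}\|\le2\sqrt{\kappa(A^2)}\,\Big(\frac{1-\sqrt\beta}{1+\sqrt\beta}\Big)^{\lfloor(i+1)/2\rfloor}\|x-x_0\|.$$

*Proof.* Let $B=A^2+(b-c)A$. Since $b-c=a-d$,

$$\lambda^2+(b-c)\lambda=bc+(\lambda+b)(\lambda-c)=ad-(\lambda+a)(d-\lambda).$$

Both $(\lambda+b)(\lambda-c)$ and $(\lambda+a)(d-\lambda)$ are non-negative on the two intervals, so the eigenvalues of $B$ lie in $[bc,ad]$. For $k=\lfloor(i+1)/2\rfloor$, the minimal residual $w_k$ of $(B,r_0)$ lies in $r_0+V_{2k}\subseteq r_0+V_{i+1}$. Thus $\|r_{i+1}\|\le\|w_k\|$, and the two bounds follow from (3.1) and (3.6). ∎

## 4. The Computational Version

The algorithm recommended in [2] fixes a threshold $\varepsilon>0$ and keeps (2.2). When $|a_i|>\varepsilon$, it replaces (2.3) by the short step

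$$p_{i+1}=r_{i+1}+b_ip_i,\qquad b_i=-\frac{(Ar_{i+1},q_i)}{(q_i,q_i)}, \tag{4.1}$$

and sets $c_{i+1}=-1/a_i$. Otherwise it takes the long step (2.3), evaluating $\delta_i$ as $c_i(q_i,q_i)/(q_{i-1},q_{i-1})$, and sets $c_{i+1}=1$.

**Theorem 4.1:** *In exact arithmetic this algorithm has the same iterates as (2.2)–(2.3). In particular, Theorems 3.1 and 3.2 apply to it.*

*Proof.* Suppose that $p_0,\ldots,p_i$ are non-zero and agree with the directions of section 2 up to scalar factors. The products $a_jp_j$ do not depend on these factors, so the iterates agree through $x_{i+1}$. For $j\le i$ we have $Ar_{j+1}=Ar_j-a_jAq_j$ and $Ar_j\in V_{j+1}$, so either kind of step gives

$$c_{j+1}q_{j+1}\in Aq_j+V_{j+1}. \tag{4.2}$$

If $i\ge1$, the case $j=i-1$ yields $(Aq_i,q_{i-1})=c_i(q_i,q_i)$, so the two formulas for $\delta_i$ agree. A long step therefore makes $q_{i+1}$ orthogonal to $V_{i+1}$, as before.

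A short step does the same. Indeed $Ar_{i+1}\perp V_i$ because $r_{i+1}\perp AV_i$, and $b_i$ removes the component along $q_i$.

In both cases (4.2) shows that $c_{i+1}q_{i+1}$ is the component of $Aq_i$ orthogonal to $V_{i+1}$. Hence $p_{i+1}$ agrees with the direction of section 2 up to a non-zero factor, and the induction continues until both algorithms stop. ∎

## 5. The Model Problems

The model problems of [2] are $-\Delta v-\sigma v=g$ on $(0,1)^\nu$, for $\nu=2,3$, with zero boundary values. They are discretized by the five-point or seven-point formula with $h=1/(n+1)$. The matrix $h^{-2}A$ is diagonalized by products of discrete sines, with eigenvalues $\mu_j-\sigma$, where

$$\mu_j=\frac4{h^2}\sum_{l=1}^\nu\sin^2\frac{\pi j_lh}2,\qquad j\in\{1,\ldots,n\}^\nu .$$

**Theorem 5.1:** *Fix $\sigma\in\mathbb R$ and $p>0$. For all sufficiently large $n$, $A$ is non-singular, and MCR in exact arithmetic reduces both the residual and the error by a factor $n^{-p}$ in $O(n\log n)$ iterations and $O(n^{\nu+1}\log n)$ multiplications. The constants may depend on $\sigma$ and $p$.*

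*Proof.* We have $4\|j\|^2\le\mu_j\le4\nu h^{-2}$. Thus $\mu_j-\sigma\ge1$ outside a finite set of indices that does not depend on $n$. For each index in that set,

$$\mu_j=\pi^2\|j\|^2-\frac{\pi^4h^2}{12}\sum_lj_l^4+O(h^4).$$

Hence there is an $\eta>0$ such that, for large $n$ and all $j$,

$$\mu_j-\sigma\ge\eta\quad\text{if }\pi^2\|j\|^2>\sigma,\qquad
\mu_j-\sigma\le-\eta h^2\quad\text{otherwise}.$$

Theorem 3.1 therefore applies with $m$ independent of $n$, and with

$$1/\alpha=O(n^2),\qquad C=O(n^{4m}),\qquad \sqrt{\kappa(A^2)}=O(n^4).$$

Since $\rho\le e^{-\sqrt\alpha}$, some $k=O(n\log n)$ makes the factors in (3.4) and (3.5) at most $n^{-p}$. Each iteration takes $O(n^\nu)$ multiplications. ∎

## 6. A Numerical Example

The proof in section 3 also measures the slack in (3.3). For $a<b$ and $k\ge1$, put $Y=y_k+y_{k-1}$ and $Z=z_k+z_{k-1}$. Replacing the triangle inequality by the parallelogram law, and using $(Y,BY)=(Z,BZ)$, we obtain

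$$4\|w\|^2-(\rho^k+\rho^{-k})^2\|w_k\|^2=\frac{(Y,(B-aI)Y)+(Z,(bI-B)Z)}{b-a}.$$

Thus equality holds in (3.3) precisely when $BY=aY$ and $BZ=bZ$.

For example, take $B=\operatorname{diag}(1,9)$, $[a,b]=[1,9]$, and $w=(3,1)$. Then $\rho=1/2$ and

$$w_1=(12/5,\,-4/5),\qquad y_1=(9,-1),\qquad z_1=(-3,3).$$

The seminorm is conserved, since $|u^{(1)}|^2=(9\cdot18-82)/8=10=\|w\|^2$. The vectors $Y=(12,0)$ and $Z=(0,4)$ are eigenvectors for $1$ and $9$, and accordingly $\|w_1\|=\tfrac45\|w\|$ attains (3.3).
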